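# Nested Restarts for Recursive Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive decomposition algorithms such as RDIS restart a local optimizer at every level of a recursion. Their analysis charges each level for the restarts it needs to hit the global basin, but the algorithm knows neither the size of that basin nor when it has been hit. We ask what this ignorance costs. Let the recursion have $h$ levels, and let the basin probabilities multiply to at least $1/R$ along every branch. For fixed $h$ and two-way splits, we show that the best restart schedule with failure probability $\delta$ makes
$$(1+o(1))\,\ln(1/\delta)\;R\,\frac{(\log_2R)^{h-1}}{(h-1)!}$$
restarts, and that a simple harmonic rule attains this. Adapting to the observed objective values saves at most a constant factor per level. In contrast, if optimal solutions of subproblems can be recognized, then every logarithm disappears. A parameter-free algorithm, which solves one component twice in order to time the other, needs only $O(4^hR)$ restarts.

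## 1 Introduction

Randomized solvers are usually restarted, and how often to restart them depends on quantities that are not known in advance. For a single solver, Luby et al. [1993] settled what this costs. A fixed cutoff is optimal when the runtime distribution is known. When it is not, a universal sequence of cutoffs loses a logarithmic factor, and that loss is unavoidable.

The RDIS algorithm of Friesen and Domingos [2015] restarts in a nested way. It assigns values to a cutset, splits the remaining variables into independent components, and optimizes each component by a recursive call that has restarts of its own. Its authors attribute its success on highly multimodal functions to this nesting. Their complexity bound counts the expected number of restarts until each call lands in its global basin, while their implementation makes a fixed number of restarts at each level. In this paper we ask whether such a bound can be achieved without knowing the basins, and how restarts should then be divided among the levels.

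The difficulty is that a restart is useful only if all of its components are solved. For example, suppose that fixing a few angles splits a protein into two halves. The right angles may be rare and leave easy halves, or they may be common and leave hard ones. The first case calls for many shallow restarts and the second for a few deep ones. Running each half until it is solved does not avoid the choice, because wrong angles can leave halves that are arbitrarily hard. The same choice recurs inside each half, where the answer may depend on the angles already set.

We first define the model and present two algorithms, HARMONIC and RACE. We then show that HARMONIC is asymptotically optimal among schedules, including its leading constant. It is also optimal, up to a constant per level, among all algorithms that observe objective values. Each level of decomposition therefore costs one logarithm. RACE shows that these logarithms can all be avoided once solved subproblems can be recognized, even though the basin probabilities remain unknown.

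## 2 Nested Restarts for Continuous Optimization

This section describes the model and the algorithms. As in the complexity analysis of RDIS, restarts are independent trials, and we measure cost by counting them. The number of components per split is a constant $k\ge2$. We write $x_+=\max(x,0)$.

### 2.1 Basin structure

Setting a cutset fixes some terms of the objective and leaves $k$ subproblems, which may depend on the values chosen.

**Definition 1.**

**(a)** The only *problem* of height $0$ is the empty one, whose solution has value $0$. A problem $P$ of height $h\ge1$ is a finitely supported distribution over *outcomes* $(c;P_1,\dots,P_k)$. Here $c$ is a real cost and the *components* $P_i$ are problems of height $h-1$.

**(b)** A *solution* of $P$ is an outcome together with a solution of each component. Its value is $c$ plus their values. A solution of least value is *optimal*, and so is its outcome.

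**(c)** The *difficulty* of the empty problem is $1$. Otherwise,
$$R(P)=\min_{\mathcal G}\ \frac{1}{\Pr(\mathcal G)}\ \max\{R(P_i):(c;P_1,\dots,P_k)\in\mathcal G,\ 1\le i\le k\},$$
where $\mathcal G$ ranges over nonempty sets of optimal outcomes.

The minimizing set $\mathcal G$ plays the role of the global basin. If its probability is $p_j$ for every subproblem of height $j$, then $R=1/(p_1\cdots p_h)$. Apart from the cost of local descent, Proposition 3 of Friesen and Domingos [2015] is the bound $O(k^hR)$ for the case where all $p_j$ are equal.

A *restart* of $P$ draws an independent outcome, reveals $c$, and makes its components available for restarts. An algorithm *solves* $P$ if it returns an optimal solution assembled from the restarts it has made.

**Definition 2.**

**(a)** A *schedule* fixes all of its restarts in advance. It is a finite list of restarts, each with a schedule for every component, and it returns the best solution found.

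**(b)** An *adaptive* algorithm may restart any available subproblem, based on all costs seen so far.

**(c)** A *verified* algorithm may also ask whether a solution it holds for a subproblem is optimal for that subproblem.

Knowing the basins would give cost $O(R)$ for fixed $h$. A call with budget $B$ and basin probability $p$ could give up if $Bp<1$, and otherwise make $\lceil 2\ln(2k)/p\rceil$ restarts and pass budget $Bp$ to each component. By induction, it succeeds with probability at least $1-1/(2k)$ whenever $B\ge R(P)$.

### 2.2 The HARMONIC and RACE Algorithms

HARMONIC (Algorithm 1) is a schedule. It gives the components of its $i$th restart a budget roughly proportional to $1/i$, so that it makes a few deep restarts and many shallow ones. It has a parameter $\eta\in(0,1]$, which determines $\gamma$ by
$$\frac1\gamma=\int_0^\infty\frac{(1-e^{-x})^k}{(x+\eta)^2}\,dx .$$

**Algorithm 1.** Harmonic restarts.
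```
Input: problem P and budget B > η.
function HARMONIC(P, B)
    if P has height 1 then
        make ⌈B − η⌉ restarts of P
    else
        for i = 0, 1, 2, ... while γB/(i+η) > η do
            restart P
            call HARMONIC(Q, γB/(i+η)) on each component Q
    return the best solution found
```

RACE (Algorithm 2) is a verified algorithm built from cheap attempts that usually fail. After a restart, it tries one component once. If that succeeds, it must decide how long to spend on the other component, which may be hopeless. It uses the first component as a clock: it alternates between the two and gives up when the first is solved *again*. If an attempt on the first component succeeds with probability $q$, this clock runs for at most $1/q$ expected rounds, but it is started only with probability $q$.

**Algorithm 2.** Restarts timed by a second solution, for $k=2$.
```
function RACE(P)
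    repeat ATTEMPT(P) until it succeeds

function ATTEMPT(P)
    restart P, obtaining components P1, P2
    if P has height > 1 then
        run BOTH(ATTEMPT(P1), ATTEMPT(P2)); if it fails then fail
    if the assembled solution is verified then return it, else fail

function BOTH(A1, A2)              // the arguments are procedures
    swap A1 and A2 with probability 1/2
    run A1; if it fails then fail
    loop
        run A2; if it succeeds then return both solutions
        run A1; if it succeeds then fail
```

For $k>2$, calls to BOTH are nested along a balanced binary tree whose leaves are the $k$ components.

## 3 Analysis

We now state the results, whose proofs are in Appendix A. Throughout, $h\ge2$ and $0<\delta<1$. We begin with the rule used in RDIS. Unlike a fixed cutoff for a single solver, it can be far from optimal even when perfectly tuned.

**Proposition 1.** *For every $R\ge1$ there is a problem of height $h$ and difficulty $R$ on which any schedule with a fixed restart count per level needs at least $\sqrt{1-\delta}\,R^{(h-1)/2}$ restarts to succeed with probability $1-\delta$.*

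HARMONIC is nearly linear in $R$ on every problem.

**Proposition 2.** *For $B\ge2$, HARMONIC$(P,B)$ fails to solve $P$ with probability at most $\exp(\eta-B/R(P))$. It makes at most*
$$B\,\frac{[\,k\gamma\,(\ln B+Ch)\,]^{h-1}}{(h-1)!}$$
*restarts, where $C$ depends only on $k$ and $\eta$.*

As $\eta\to0$, the factor $k\gamma$ tends to
$$\kappa_k=\frac{k}{I_k},\qquad I_k=\int_0^\infty\frac{(1-e^{-x})^k}{x^2}\,dx .$$
No schedule has a better constant.

**Proposition 3.** *Let $0<\eta<1$ and $R>\eta^{-h}$. Suppose a possibly random schedule solves every problem of height $h$ and difficulty at most $R$ with probability at least $1-\delta$. Then its expected number of restarts is at least*
$$(1-\eta)^h\ln(1/\delta)\;R\,\frac{[\,\kappa_k(\ln R-h\ln(1/\eta))\,]^{h-1}}{(h-1)!}.$$
*This holds even if basin probabilities depend only on the level.*

Take $B=R(\ln(1/\delta)+\eta)$, let $R\to\infty$, and then let $\eta\to0$. For fixed $h$, $k$ and $\delta$, the two propositions show that the best schedule makes
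$$(1+o(1))\,\ln(1/\delta)\;R\,\frac{(\kappa_k\ln R)^{h-1}}{(h-1)!}$$
restarts. Since $I_2=2\ln2$, we have $\kappa_2\ln R=\log_2R$.

A schedule ignores everything it sees. One might hope to do better by concentrating on promising restarts, or by estimating basin sizes from repeated values. Our main lower bound shows that in the worst case this removes none of the logarithms.

**Proposition 4.** *Let $\log_2R\ge8h$. Suppose a possibly random adaptive algorithm makes at most $N$ restarts and solves every problem of height $h$ and difficulty at most $R$ with probability at least $1-\delta$. Then*
$$N\ge(1-\delta)\,R\left(\frac{\log_2R}{192\,h}\right)^{h-1}.$$

For fixed $\delta$, this matches Proposition 2 up to a constant factor per level, also when $h$ grows. In the hard problems, a typical component keeps improving at every scale of effort. A good restart cannot be told from a bad one until the last improvement has been found in two of its components.

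Recognizing that last improvement changes the answer.

**Proposition 5.** *RACE solves every problem $P$ of height $h$ with at most $2(kK)^{h-1}R(P)$ expected restarts, where $K=2^{\lceil\log_2k\rceil}$.*

A single basin of probability $1/R$ already forces $\Omega(R)$ restarts. Hence, for fixed $h$, the optimal cost is $\Theta(R)$ with verification and $\Theta(R\log^{h-1}R)$ without it.

When the depth grows, the difference shows in the exponent. Let $k=2$, let $n=2^{h-1}$ be the number of bottom-level components, and let $R=n^a$. The worst-case costs are as follows, where $o(1)$ refers to $n\to\infty$ followed by $a\to\infty$.

| Method | Restarts |
|---|---|
| Tuned count per level | $n^{\Omega(a\log n)}$ |
| Best schedule | $n^{a+\log_2(ea)+o(1)}$ |
| Best adaptive algorithm | $n^{a+\log_2a\pm O(1)}$ |
| RACE | $O(n^{a+2})$ |

The closest earlier result is that of Luby et al. [1993], which was refined by Scaman [2023]. Spending equal effort at every scale is their idea, and it also underlies Hyperband [Li et al., 2018]. Applying their sequence at each level already gives a verified algorithm of cost $O(R\log^{h-1}R)$ for fixed $h$. The new parts of Propositions 2–4 are the exact constant, the dependence on depth, and the proof that the logarithms must compound. Proposition 5 removes all the logarithms from that nested bound. It does not contradict the lower bound of Luby et al., which treats each run as opaque.

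Several other ingredients have precedents. The restarts made by HARMONIC form a shifted hyperbolic cross [Dũng et al., 2018], and they resemble the universal trees used for parity games [Czerwiński et al., 2019]. Levin tree search [Orseau et al., 2018] also allocates effort by path probabilities, but it reads them from an explicit policy. Paying $1/q$ only with probability $q$ is the rewinding argument of cryptography [Goldreich and Kahan, 1996; Bootle et al., 2016]. Races between coins of unknown bias appear in approximate Bayesian computation [Lee and Łatuszyński, 2014]. The hard problems of Proposition 4 use standard additive secret sharing.

## 4 Using the Algorithms

This section collects some consequences for the use of the two algorithms.

**Unknown difficulty.** HARMONIC can be run with $B=2,4,8,\dots$, keeping the best solution. This reaches the guarantee of Proposition 2 within a constant factor of the stated cost, without knowing $R$.

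**Competing with tuned schedules.** Suppose some schedule with $N$ restarts solves $P$ with probability $\sigma$. Then Propositions 2 and 5 hold with $N/\sigma$ in place of $R(P)$, by Lemma 1 in the appendix. For fixed $h$, RACE is therefore within a constant factor of the best schedule designed for each individual problem.

**Approximate solutions.** With $\eta=1$ we have $\gamma>1$. If $B>r_1\cdots r_h$, HARMONIC then contains the schedule that makes $r_j$ restarts at height $j$. It is thus at least as likely as that schedule to reach any target value.

**Verification.** The bound on the cost of ATTEMPT also holds when some components can never be verified. RACE therefore applies to recursive proof search, where a sampled decomposition may produce unprovable subgoals and a checker accepts completed proofs.

## 5 Conclusion

This paper determined the cost of nested restarts when basin probabilities are unknown. Each level of decomposition costs a logarithmic factor, a harmonic schedule attains the best constant among schedules, and objective values help by at most a constant per level. With verification, the cost is linear in the difficulty.

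Our results are theoretical, and the lower bounds concern algorithms that see costs but not the locations of minima. Three questions remain open: the exact constant for adaptive algorithms, the best base of the exponential in Proposition 5, and whether adaptivity saves logarithms when basin probabilities depend only on the level. Proposition 4 does not settle the last of these, since it uses probabilities that depend on the values set higher in the recursion.

## Appendix A: Analysis Details

### A.1 Upper bounds

We prove both upper bounds for a refinement of the difficulty. Let $W=1$ for the empty problem. Otherwise define $W(P)$ by
$$\frac1{W(P)}=\mathbb E\left[\frac{\mathbf 1_{\rm opt}}{M}\right],\qquad M=\max_iW(P_i),$$
where the expectation is over one outcome of $P$, and $\mathbf 1_{\rm opt}$ indicates that this outcome is optimal.

**Lemma 1.** *We have $1\le W(P)\le R(P)$. If $P$ has height at least $1$, a schedule with $N$ restarts solves it with probability at most $N/W(P)$.*

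*Proof.* Both claims follow by induction on the height. We have $W\ge1$ because $M\ge1$. Restricting the expectation to $\mathcal G$ gives $W\le R$.

At height $1$, the second claim is a union bound. At greater height, consider a top-level restart whose component schedules make $N'$ restarts in total. It yields an optimal solution only if its outcome is optimal and the component with the largest $W$ is solved. This has probability at most $\mathbb E[\mathbf 1_{\rm opt}N'/M]=N'/W(P)$. Now sum over top-level restarts. ∎

**Proof of Proposition 2.** The definition of $\gamma$ gives $\gamma>\eta$ and $1/\gamma\le I_2<k$.

**Step 1: success probability.** Let $g(x)=(1-e^{-(x-\eta)_+})^k$. This function is nondecreasing and at most $1$, and $\int_0^\infty g(x)x^{-2}dx=1/\gamma$. For every $a>0$, therefore,
$$\sum_{i\ge0}g\Big(\frac a{i+\eta}\Big)\ \ge\ \int_\eta^\infty g(a/u)\,du\ \ge\ \frac a\gamma-\eta. \tag{1}$$

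We show by induction that, for $B>\eta$, the failure probability is at most $\exp(-(B/W(P)-\eta)_+)$. At height $1$ it is at most $\exp(-(B-\eta)/W(P))$, which suffices because $W\ge1$.

At greater height, the components of a restart are solved independently given its outcome. Restart $i$ thus yields an optimal solution with probability at least
$$\pi_i=\mathbb E\left[\mathbf 1_{\rm opt}\;g\Big(\frac{\gamma B}{(i+\eta)M}\Big)\right].$$
If the algorithm does not make restart $i$, then $\gamma B/(i+\eta)\le\eta$, and so $\pi_i=0$. By (1),
$$\sum_i\pi_i\ \ge\ \mathbb E[\mathbf 1_{\rm opt}(B/M-\eta)]\ \ge\ B/W(P)-\eta .$$
Restarts are independent, so the failure probability is at most $\exp(-\sum_i\pi_i)$. This completes the induction.

**Step 2: total budget at each depth.** A call at depth $j$, reached through restarts $i_1,\dots,i_j$, has budget $\gamma^jB/\prod_l(i_l+\eta)$. This budget exceeds $\eta$. Writing $u_l=\ln((i_l+\eta)/\eta)$, we get
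$$\sum_lu_l\le\ln(B/\eta)+j\ln(\gamma/\eta).$$
Let $\Phi_j(x)$ be the sum of $\prod_l(i_l+\eta)^{-1}$ over all tuples with $\sum_lu_l\le x$. Comparison with an integral gives $\Phi_1(x)\le(x+1/\eta)_+$. Since $u\mapsto\Phi_{j-1}(x-u)$ is nonnegative and nonincreasing, induction gives
$$\Phi_j(x)=\int\Phi_{j-1}(x-u)\,d\Phi_1(u)\le\int_{-1/\eta}^\infty\Phi_{j-1}(x-u)\,du\le\frac{(x+j/\eta)_+^j}{j!}.$$
Each tuple corresponds to at most $k^j$ calls. The budgets at depth $j\le h-1$ therefore sum to
$$\Sigma_j\le B\,(k\gamma)^j\frac{L^j}{j!},\qquad L=\ln\frac B\eta+h\Big(\ln\frac\gamma\eta+\frac1\eta\Big).$$

**Step 3: number of restarts.** A call of height at least $2$ with budget $B'>\eta$ makes at most $(\gamma+1)B'/\eta$ restarts. A call of height $1$ makes at most $B'+1$, and we charge the extra $1$ to the restart that created it. With $A=(k+1)(\gamma+1)/\eta$, the total is at most
$$\Sigma_{h-1}+A\sum_{j\le h-2}\Sigma_j\ \le\ B\,(k\gamma)^{h-1}\frac{(L+Ah)^{h-1}}{(h-1)!}.$$
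The last step uses the binomial theorem, $k\gamma\ge1$, and $(Ah)^l/l!\ge A$ for $1\le l\le h$. ∎

**Proof of Proposition 5.**

**Step 1: one race.** Let the arguments of BOTH succeed with probabilities $q_1$ and $q_2$, independently on each run. If both are zero, BOTH makes one run and fails.

Otherwise, each iteration of the loop ends it with probability $D=q_1+q_2-q_1q_2$. Without the swap, the loop is entered with probability $q_1$. It then makes $(2-q_2)/D$ expected runs and succeeds with probability $q_2/D$. Averaging over the swap, the expected number of runs is
$$1+\frac{q_1(2-q_2)+q_2(2-q_1)}{2D}=2 .$$
The success probability is $q=q_1q_2/D$. Equivalently, with $1/0=\infty$,
$$\frac1q=\frac1{q_1}+\frac1{q_2}-1 .$$

**Step 2: one attempt.** Whether a run is started depends only on earlier runs. By Wald's identity, the expected cost of BOTH is at most twice the larger expected cost of its arguments. Nesting it over $k$ components thus multiplies the cost by at most $K$, and gives $1/q\le\sum_i1/q_i$.

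On every problem of height $h$, ATTEMPT therefore makes at most $1+K+\dots+K^{h-1}\le2K^{h-1}$ expected restarts. Its success probability $q(P)$ equals $1/W(P)$ at height $1$. By induction,
$$q(P)\ \ge\ \mathbb E\left[\frac{\mathbf 1_{\rm opt}}{\sum_i1/q(P_i)}\right]\ \ge\ \frac1{k^{h-1}W(P)} .$$
RACE makes $1/q(P)$ expected attempts. Wald's identity and Lemma 1 complete the proof. ∎

### A.2 Lower bounds for schedules

Call a problem *trivial* if it is empty, or if it has a single outcome with cost $0$ and trivial components.

**Proof of Proposition 1.** Let $F_j$ have height $j$, trivial components, and cost $0$ with probability $1/R$ and cost $1$ otherwise. Let $Q_1$ be trivial of height $1$. For $j\ge2$, let $Q_j$ have a single outcome of cost $0$, whose components are $Q_{j-1}$, $F_{j-1}$ and $k-2$ trivial problems. Then $R(Q_h)=R$.

Suppose every call of height $j$ makes $r_j\ge1$ restarts, and let $\sigma_j$ be the probability of solving $Q_j$. Union bounds give $\sigma_j\le r_j\,\sigma_{j-1}\,r_{j-1}/R$. Hence $\sigma_h\le(r_1\cdots r_h)^2/R^{h-1}$, while the schedule makes at least $r_1\cdots r_h$ restarts. ∎

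**Proof of Proposition 3.** For $p_1,\dots,p_h\in(0,\eta]$, consider the problem in which every restart of height $j$ costs $0$ with probability $p_j$ and $1$ otherwise. Its difficulty is $1/(p_1\cdots p_h)$.

**Step 1: one call.** Fix a deterministic schedule. For a restart $r$ of height $j$, let $w_r$ be the probability that all of its components are solved. This is a function of $p_1,\dots,p_{j-1}$, and it equals $1$ when $j=1$.

For $0\le z\le\eta$ we have $1-z\ge e^{-z/(1-\eta)}$. A call of height $j$ therefore fails with probability
$$\prod_r(1-p_jw_r)\ \ge\ \exp\Big(-\frac{p_j\psi}{1-\eta}\Big),\qquad \psi=\sum_rw_r, \tag{2}$$
where $r$ ranges over the restarts of that call.

**Step 2: an integral bound.** Let $\beta=I_k/(k(1-\eta))$, and let $N_r$ count the height-1 restarts at or below $r$. We claim that, for $r$ of height $j$,
$$\int_{(0,\eta]^{j-1}}w_r\prod_{l<j}\frac{dp_l}{p_l^2}\ \le\ \beta^{j-1}N_r. \tag{3}$$
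For $j=1$ both sides equal $1$. For $j>1$, let $\psi_1,\dots,\psi_k$ be the sums in (2) for the components of $r$, and let $\bar\psi$ be their mean. These do not depend on $p_{j-1}$. Since $\ln(1-e^{-x})$ is concave, (2) gives
$$w_r\le\Big(1-\exp\Big(-\frac{p_{j-1}\bar\psi}{1-\eta}\Big)\Big)^k .$$
Integrating against $dp_{j-1}/p_{j-1}^2$ gives at most $I_k\bar\psi/(1-\eta)=\beta\sum_i\psi_i$. Integrating over the remaining variables and applying the induction hypothesis proves (3).

**Step 3: a random problem.** Let $L=\ln R-h\ln(1/\eta)$. Choose $(\ln(\eta/p_j))_{j\le h}$ uniformly among nonnegative vectors with sum $L$. Then $p_h=1/(Rp_1\cdots p_{h-1})$, so the difficulty is $R$. On its support, $(p_1,\dots,p_{h-1})$ has density $(h-1)!\,L^{1-h}/(p_1\cdots p_{h-1})$.

If the schedule makes $N$ restarts, then (3) gives, for the top-level call,
$$\mathbb E[p_h\psi]\le\frac{(h-1)!\,\beta^{h-1}N}{R\,L^{h-1}} .$$
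By linearity, the same holds for a random schedule with $N$ expected restarts. By (2) and Jensen's inequality, $\delta\ge\exp(-\mathbb E[p_h\psi]/(1-\eta))$. Rearranging gives the proposition. ∎

### A.3 Lower bound for adaptive algorithms

**Proof of Proposition 4.** We use two components per outcome and make any others trivial. Let
$$m=\Big\lfloor\frac{\log_2R}{2h}\Big\rfloor-1\ \ge\ \frac{\log_2R}{4h}.$$
Define sets of *scales* by
$$S_0=\{0\},\qquad S_j=\{2mj-m+1,\dots,2mj\}\ \ (1\le j<h),\qquad S_h=\{s^*\},$$
where $2^{s^*}=R/4^{h-1}$. Every scale in $S_j$ exceeds every scale in $S_{j-1}$ by at least $m+1$. Also let $Y_h=1$ and $Y_{j-1}=2\cdot4^mY_j$.

**Step 1: the construction.** A problem of height $j$ is specified by:

- its *keys*, which form a nonempty initial segment of $S_j$;
- a *prize* $y_s\in\{0,\dots,Y_j\}$ for each key $s$, nondecreasing in $s$;
- a *route* $b_s\in S_{j-1}$ for each key $s$.

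The routes are drawn independently and uniformly when the problem is created. The root has the single key $s^*$, with prize $1$.

A restart first draws an *index* $t$. At height $1$, the index is $0$. At greater height, it is $\infty$ with probability $1/2$ and is otherwise uniform on $S_{j-1}$. For each key $s$ with $b_s=t$, the restart independently receives *mark* $s$ with probability $|S_{j-1}|\,2^{t-s}\le1$. Averaged over the route,
$$\Pr(\text{a given restart of finite index }t\text{ has mark }s)=2^{t-s}. \tag{4}$$
The *bonus* $y$ of the restart is the largest prize among its marks, or $0$ if it has none.

At height $1$, the cost of the restart is $-y$. At height $j\ge2$, its cost is the constant $c=Y_{j-1}$, and both components have keys $\{s\in S_{j-1}:s\le t\}$. Their prizes are the partial sums of increments $\xi_s$ for the first component and $\zeta_s$ for the second. To define these, put $D_s=2Y_j\,4^{\max S_{j-1}-s}$. Draw the $\xi_s$ independently and uniformly from $\{0,\dots,3D_s\}$, and set
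$$\zeta_s=3D_s-\xi_s\quad(s<t),\qquad \zeta_t=(4D_t+y-\xi_t)\bmod(3D_t+1)\quad(t<\infty).$$
The sums telescope:
$$\sum_{s<t}3D_s=c-4D_t\quad(t<\infty),\qquad \sum_{s\in S_{j-1}}3D_s<c .$$
In particular, the new prizes are at most $Y_{j-1}$, as required.

If $t=\infty$, the last prizes of the two components sum to less than $c$. If $t$ is finite, they sum to at most $c+y$, with equality exactly when $\xi_t\ge D_t+y$. This event has probability at least $1/2$, because $y\le D_t/2$.

We claim that a problem of height $j$ with last key $s$ has optimal value $-y_s$ and difficulty at most $4^{j-1}2^s$. This is clear at height $1$. At greater height, by induction, no outcome gives a value below $-y\ge-y_s$. Equality holds when the index is $b_s$, the restart has mark $s$, and $\xi_t\ge D_t+y$. These outcomes have probability at least $2^{b_s-s-2}$, and their components have difficulty at most $4^{j-2}2^{b_s}$. This proves the claim. The root therefore has optimal value $-1$ and difficulty at most $R$.

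**Step 2: solving the root requires its key.** A restart of height $1$ *opens* as soon as it is made. A key $s$ of a problem is *found* once an open restart of that problem has mark $s$. A higher restart with finite index $t$ opens once key $t$ has been found in both of its components. A restart with index $\infty$ never opens.

Let $\alpha(P)$ be the largest prize among the found keys of $P$, or $0$ if there are none. We show by induction that every solution of $P$ held by the algorithm has value at least $-\alpha(P)$.

If the solution's restart is open, its value is at least $-y\ge-\alpha(P)$. Otherwise, either the index is $\infty$ or key $t$ is missing from one component. In both cases each scale $s$ contributes at most $3D_s$ to $\alpha(P_1)+\alpha(P_2)$. That sum is then less than $c$, and the value is positive.

Hence an algorithm that solves the root has found $s^*$.

**Step 3: the prizes carry no information.** We give the algorithm additional information. When a restart opens, we announce the opening and its index, and then its marks and their prizes. One step of the algorithm may cause a chain of openings, which are announced from the bottom up. These announcements determine all costs.

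Draw in advance the index of every potential restart. Also draw, for every potential problem $P$ and every scale $s$ of its height, the object $H(P,s)$ consisting of the route $b_s$ and all coins for mark $s$. If $s$ is not a key of $P$, then $H(P,s)$ is unused. Call these independent variables the *structure*. Together with the algorithm's actions, the structure determines all openings and marks.

Fix a transcript $\tau$ ending with a completed step, and a structure consistent with its openings and marks. Generate the prizes from the root down. The probability that they agree with $\tau$ is a product, with one factor for the two components of each restart of height at least $2$. There are two cases.

- If the restart is open, its index and bonus can be read from $\tau$. Its factor thus depends only on $\tau$.
- If it is not open, its factor is the one it would have with index $\infty$. Indeed, for finite $t$, the announced prizes involve at most one of $\xi_t$ and $\zeta_t$. Each of these alone is uniform and independent of the earlier increments, whatever the bonus.

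The product therefore depends only on $\tau$. Consequently, given the earlier transcript and the new openings and marks, the law of the newly announced prizes does not depend on the structure. The algorithm could sample them itself.

We may thus assume that the algorithm sees only openings, indices and marks. By fixing its random bits, we may also assume that it is deterministic. It remains to bound the probability that it finds $s^*$.

**Step 4: each level loses a factor of order $m$.** An open restart with index $t$ earns *credit* $2^t$. Fix a potential restart $r$ of height at least $2$, with components $P_1$ and $P_2$. Let $Z$ be the total credit earned by restarts of $P_1$ and $P_2$. We show that
$$\mathbb E[\text{credit earned by }r]\le\frac{12}m\,\mathbb E[Z]. \tag{5}$$

Let *run $t$* be the execution in which the index of $r$ is set to $t$ and the rest of the structure is unchanged. Write $\mathbb E_\infty$ for expectations in run $\infty$. For finite $t$, define two events in run $\infty$:

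- $A_t$: the final value of $Z$ exceeds $2^{t-1}$.
- $B_t$: key $t$ becomes found in both components at a moment when their credit is at most $2^{t-1}$ and no larger key has been found in either.

*Comparing the runs.* Stop run $t$ when key $t$ has been found in both components, or when an opening pushes their credit above $2^{t-1}$, whichever comes first. In the second case, stop before announcing the marks of that opening. If $r$ opens, this stop occurs.

Run $t$ does not use $H(P_i,s)$ for $s>t$. The restarts of $P_1$ and $P_2$ whose marks were announced before the stop have total credit at most $2^{t-1}$. By (4), given run $t$, the probability that any of them would receive a mark $s>t$ is at most
$$2^{t-1}\sum_{s>t}2^{-s}\le\frac12 .$$
If none would, run $\infty$ coincides with run $t$ up to the stop. Therefore
$$\Pr(r\text{ opens in run }t)\le2\Pr(A_t)+2\Pr(B_t). \tag{6}$$

*The events $A_t$.* Summing a geometric series gives $\sum_t2^t\Pr(A_t)\le4\,\mathbb E_\infty[Z]$.

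*The events $B_t$.* In run $\infty$, consider the moment when a restart of $P_i$ has opened with index $b$ and its marks have not yet been announced. Let $d$ be the largest key found so far in $P_1$ or $P_2$. If there is none, no event $B_t$ can occur at this opening. Otherwise only $B_d$ can. It requires that $d$ is not yet found in $P_i$, that the credit is at most $2^{d-1}$, and that this restart has mark $d$.

Under the first two conditions, the past constrains $H(P_i,d)$ only through the event that no earlier open restart of $P_i$ has mark $d$. By (4), that event has probability at least $1-2^{d-1}2^{-d}=1/2$. The conditional probability of the new mark is therefore at most $2\cdot2^{b-d}$.

This opening thus contributes at most $2\cdot2^b$, in conditional expectation, to $\sum_t2^t\mathbf 1_{B_t}$. That is twice the credit it earns. Summing over openings gives $\sum_t2^t\Pr(B_t)\le2\,\mathbb E_\infty[Z]$.

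Each finite index has probability $1/(2m)$. By (6), the expected credit of $r$ is at most $(6/m)\,\mathbb E_\infty[Z]$. Index $\infty$ has probability $1/2$, so $\mathbb E_\infty[Z]\le2\,\mathbb E[Z]$. This proves (5).

**Step 5: the root.** Modify the algorithm so that it behaves as though no restart of the root were ever marked. This does not change whether $s^*$ is found, since the two executions agree until it is. The modified execution is independent of $H(\text{root},s^*)$.

Let $X_j$ be the total credit of all restarts of height $j$. Then $X_1\le N$, and summing (5) over restarts gives $\mathbb E[X_j]\le(12/m)\,\mathbb E[X_{j-1}]$. By Step 2 and (4),
$$1-\delta\ \le\ 2^{-s^*}\,\mathbb E[X_h]\ \le\ \frac{4^{h-1}}R\Big(\frac{12}m\Big)^{h-1}N .$$
Since $m\ge(\log_2R)/(4h)$, the proposition follows. ∎
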